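# On the limit of the Broyden–like matrices for large linear systems with random initial error

Claude

*Autonomous unpublished manuscript*

**Abstract** We determine how much of the Jacobian Broyden's method learns on an $n$-dimensional linear system with matrix $A$, assuming that the relative initial error $A^{-1}B_0-I$ has independent $N(0,\delta^2/n)$ entries. As $n\to\infty$ and $\delta\to0$, at any relative speed, the following holds in probability. The final matrix retains exactly one half of the squared Frobenius norm of this error. The other half is removed during the first $n$ iterations, along an explicit parabola. The final error has the limiting singular value distribution of a triangular Gaussian matrix. For $k<n$, the error of the $k$-th iterate is within a factor $e^{o(n)}$ of the smallest error in the Krylov space searched by GMRES. In the same model, the Broyden–like method with a fixed parameter $\sigma\in(0,2)\setminus\{1\}$ cannot remove more than half of the squared error within $e^{o(n)}$ iterations. The proofs rest on an explicit invariant measure of the method. For nonlinear systems, the error estimates remain valid during the first $2n$ iterations if the starting point is close enough to a regular root.

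**Keywords** Broyden's method · Broyden–like method · limit of Broyden–like matrices · average-case analysis · invariant measure · random matrices

**Mathematics Subject Classification (2010)** 65H10 · 65F10 · 90C53 · 60B20

## 1 Introduction

This work asks how close the matrices of the Broyden–like method, Algorithm BL below, come to the Jacobian. The classical answer is conditional: they converge to it if the steps are uniformly linearly independent [13, Theorem 5.7]. In Mannel's high-precision experiments with random initial data [12], this condition failed in every run and the matrices stayed away from the Jacobian. The experiments leave open what the limit looks like and how much of the initial error survives in it. We answer both questions for large linear systems whose initial matrix has a small Gaussian relative error. In this setting our main contributions are

- to prove that Broyden's method removes asymptotically one half of the squared Frobenius error,
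- to identify the profile of the updates and the singular value distribution of the final error,
- to determine the convergence curve of the first $n$ iterates on the exponential scale, and to show that no Krylov method is faster on that scale,
- to prove that another constant updating parameter cannot remove more than one half in subexponentially many iterations.

For $F:\mathbb R^n\to\mathbb R^n$ the method takes the following form.

> **Algorithm BL: Broyden–like method**
>
> **Input:** $u^0\in\mathbb R^n$, an invertible $B_0\in\mathbb R^{n\times n}$, and $(\sigma_k)\subset(0,2)$
>
> **for** $k=0,1,2,\ldots$
> 1. Stop if $F(u^k)=0$.
> 2. Set $s^k:=-B_k^{-1}F(u^k)$, $u^{k+1}:=u^k+s^k$ and $y^k:=F(u^{k+1})-F(u^k)$.
> 3. Set $B_{k+1}:=B_k+\sigma_k(y^k-B_ks^k)(s^k)^T/\|s^k\|^2$.

Broyden's method [2] is the case $(\sigma_k)\equiv1$. On a regular linear system $F(u)=A(u-\bar u)$ it stops after at most $2n$ steps [9], so its limit matrix is $B_{2n}$. The iterates do not change if $F$ and $B_0$ are multiplied from the left by the same invertible matrix. We therefore work with the relative error
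$$E_k:=A^{-1}B_k-I.$$

Let us describe the main result, Theorem 4. Suppose that $E_0$ has independent $N(0,\delta^2/n)$ entries, so that $\|E_0\|\approx2\delta$. Let $n\to\infty$, $\delta\to0$ and $k/n\to t$. Then Broyden's method satisfies, in probability,
$$\frac{\|E_k\|_F^2}{\|E_0\|_F^2}\to\frac12+\frac12\max\{1-t,0\}^2$$
and, if $t<1$,
$$\frac1n\ln\frac{\|u^k-\bar u\|}{\delta^k\|u^0-\bar u\|}\to-\frac{t+(1-t)\ln(1-t)}2.$$
Thus the last $n$ of the $2n$ iterations contribute asymptotically nothing to the Frobenius accuracy of the matrix. In the spectral norm, more than $82\%$ of the initial error survives.

The value $\frac12$ results from two opposing estimates. First, the iterates lie in a Krylov space, which limits their speed. Since the size of an update is essentially the contraction factor of the corresponding step, the updates must remove *at least* half of the squared error. Second, the method preserves an explicit measure on pairs of matrices and directions, and Broyden's method maps this measure onto an explicit product measure. A comparison of volumes then shows that *at most* half can be removed. Both estimates must therefore be nearly equalities, and this determines the course of the iteration.

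The constant $\frac12$ is proved only for Gaussian errors. For the uniform perturbations used in [12], Theorem 5 gives a lower bound on linear systems that depends only on the condition number of $A$. For nonlinear $F$, our results cover a finite number of iterations and make no claim about $\lim_kB_k$.

We now turn to related work. Individual examples with a limit other than the Jacobian are classical, cf. [6, Lemma 8.2.7]. Lin, Ye and Zhang [11] prove explicit local rates of order $k^{-k/2}$ for the iterates. In [15] the same authors replace the update direction by a greedy or random one, at the price of additional Jacobian information. On linear systems the expected squared Frobenius error then contracts by the factor $1-1/n$ per update. We are not aware of an earlier determination of the typical final error of the unmodified method.

The nested subspaces in our proof of Theorem 2 are the mechanism behind Gay's termination theorem [9], as explained by O'Leary [14]. Our contribution there is the change of variables. Secant methods were studied as competitors of GMRES in [7]. Chen, Greenbaum and Trogdon [4] analyze GMRES on shifted Gaussian matrices for fixed $k$, and we use the real version of their Hessenberg model. The singular value law in Theorem 4 is due to Dykema and Haagerup [8]; see also [3].

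Section 2 contains the assumptions and auxiliary results. Section 3 develops the invariant measure, and section 4 derives the main theorems from it. Section 5 treats nonlinear problems, and section 6 is a summary.

## 2 Preliminaries

### 2.1 Notation

We write $\|\cdot\|$ for the Euclidean and spectral norms and $\|\cdot\|_F$ for the Frobenius norm. We abbreviate $[z]:=z/\|z\|$ and $t_+:=\max\{t,0\}$. The letters $c,C$ denote positive absolute constants that may change from line to line.

Linear spaces of vectors or matrices carry the Lebesgue measure of the Euclidean or Frobenius inner product. Unit spheres carry surface measure, with total mass $\omega_m=2\pi^{m/2}/\Gamma(m/2)$ in $\mathbb R^m$. By $dO$ we denote the Haar probability measure on the orthogonal group, and by $dT$ the Lebesgue measure on the strictly upper triangular $n\times n$ matrices. We set
$$D:=\frac{n(n-1)}2,\qquad \Pi:=\prod_{m=1}^{n-1}m^{m/2}.$$

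### 2.2 The assumptions

Except in section 5, the following is always in force.

**Assumption 1** *We have $F(u)=A(u-\bar u)$ with $A$ invertible, and $u^0\ne\bar u$.*

The next two assumptions are invoked where needed.

**Assumption 2** *The sequence $(\sigma_k)\subset(0,2)$ is fixed in advance, and there is $k_0\ge0$ such that $\sigma_k\neq1$ for $k<k_0$ and $\sigma_k=1$ for $k\ge k_0$. We set*
$$\Lambda:=1+\sum_{k<k_0}\Big(1+\ln\frac1{|1-\sigma_k|}\Big).$$

Broyden's method has $k_0=0$ and $\Lambda=1$. A sequence that never equals $1$ is covered up to any given iteration $k_0$, because $B_0,\dots,B_{k_0}$ do not depend on the later parameters.

**Assumption 3** *The point $u^0$ is deterministic and $B_0=A(I+\delta n^{-1/2}G)$, where $0<\delta\le\frac16$ and $G$ has independent standard normal entries.*

### 2.3 The error recursion

With $x^k:=u^k-\bar u$, Algorithm BL becomes
$$(I+E_k)s^k=-x^k,\qquad x^{k+1}=-E_ks^k,\qquad E_{k+1}=E_k\big(I-\sigma_k[s^k][s^k]^T\big).\tag{1}$$
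Fix a scale $\lambda>0$ and put
$$X_k:=E_k/\lambda,\qquad v:=[x^0],\qquad v_k:=[s^k],\qquad \xi_k:=\|X_kv_k\|.$$
Under Assumption 3 we take $\lambda=\delta/\sqrt n$, so that $X_0=G$. From (1) we obtain $v_0=[-(I+\lambda X_0)^{-1}v]$ and
$$X_{k+1}=X_k(I-\sigma_kv_kv_k^T),\qquad v_{k+1}=\big[(I+\lambda X_{k+1})^{-1}X_kv_k\big].\tag{2}$$
The relative update has norm $\varepsilon_k:=\|E_{k+1}-E_k\|=\sigma_k\lambda\xi_k$. Once the algorithm has stopped, we keep $u^k$ and $B_k$ constant and set $\xi_k:=0$.

A direct computation gives
$$X_{k+1}X_{k+1}^T=X_kX_k^T-\sigma_k(2-\sigma_k)(X_kv_k)(X_kv_k)^T.\tag{3}$$
Hence $\|X_k\|$ and $\|X_k\|_F$ are nonincreasing. In particular, all $B_k$ are invertible if $\|E_0\|<1$.

### 2.4 Auxiliary results

For a linear map $X$ of an $m$-dimensional Euclidean space and a vector $z$ in that space, let
$$K(X,z):=|\det(z,Xz,\dots,X^{m-1}z)|,\qquad W(X,z):=K(X,Xz)=|\det X|\,K(X,z).$$
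The first identity below is the feedback invariance familiar from control theory.

**Lemma 1** *Let $\|z\|=1$.*

1. *For every vector $a$ we have $K(X+za^T,z)=K(X,z)$.*
2. *If $Q$ is invertible and commutes with $X$, then $K(X,[Qz])=|\det Q|\,\|Qz\|^{-m}K(X,z)$. The map $z\mapsto[Qz]$ preserves the measure $dz/K(X,z)$ on the unit sphere.*
3. *We have $W(X(I-\sigma zz^T),z)=|1-\sigma|^mW(X,z)$.*

*Proof* By induction, $(X+za^T)^jz-X^jz$ lies in the span of $z,\dots,X^{j-1}z$. This proves 1). The identity in 2) follows from $X^jQ=QX^j$. Its factor $|\det Q|\,\|Qz\|^{-m}$ is also the Jacobian of $z\mapsto[Qz]$, as one sees by comparing volumes of cones. For 3), the matrix $Y:=X-\sigma(Xz)z^T$ satisfies $Yz=(1-\sigma)Xz$, and $K(Y,Xz)=K(X,Xz)$ by 1). □

Next we compare the iterates with the best Krylov approximation. Define
$$g_k:=\min\big\{\|p(B_0^{-1}A)v\|:\ \deg p\le k,\ p(0)=1\big\},$$
$$d_k:=\min\big\{\|p(X_0)v\|:\ p\text{ monic of degree }k\big\}.$$
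The number $g_k$ is the smallest relative error in the affine space searched by $k$ steps of GMRES with preconditioner $B_0$.

**Lemma 2** *If $\beta:=\|E_0\|<1$, then for all $k\ge0$*
$$\Big(\frac{\lambda}{1+\beta}\Big)^kd_k\le g_k\le\frac{\|x^k\|}{\|x^0\|}\le\Big(\frac{\lambda}{1-\beta}\Big)^k\xi_0\cdots\xi_{k-1}.$$

*Proof* Let $H:=(I+E_0)^{-1}=B_0^{-1}A$. If $\deg p\le k$ and $p(0)=1$, then $(I+E_0)^kp(H)$ is $\lambda^k$ times a monic polynomial of degree $k$ in $X_0$. This gives the first inequality.

By (1), the range of $E_k-E_0$ lies in the span of $x^1,\dots,x^k$. Hence $s^k\in H\operatorname{span}(x^0,\dots,x^k)$. Induction yields $x^k\in x^0+\operatorname{span}(Hx^0,\dots,H^kx^0)$, which gives the second inequality. The third follows from $\|x^{j+1}\|=\lambda\xi_j\|s^j\|$ and $\|s^j\|\le\|x^j\|/(1-\beta)$. □

**Lemma 3** *Let $X_0=G$ have independent standard normal entries and let $v$ be independent of $G$. Then there are independent variables $h_j\sim\chi_{n-j}$, $1\le j<n$, such that*
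$$d_k=h_1\cdots h_k\quad(k<n),\qquad K(G,v)=\prod_{j=1}^{n-1}h_j^{n-j}.$$
*With probability at least $1-Cn^{-1/2}$ we have*
$$\|G\|\le3\sqrt n,\qquad \big|\|G\|_F^2-n^2\big|\le n^{3/2},\qquad\sum_{j=1}^{n-1}\Big|\ln\frac{h_j^2}{n-j}\Big|\le C\sqrt n.\tag{4}$$

*Proof* As in [4, Section 4], let $o_1=v,o_2,\dots$ be the Arnoldi basis, and let $h_j$ be the distance of $Go_j$ from $\operatorname{span}(o_1,\dots,o_j)$. Conditionally on $v,Go_1,\dots,Go_{j-1}$, the vector $Go_j$ is standard normal. This gives the law of $(h_j)$. The distance $d_k$ of $G^kv$ from $\operatorname{span}(o_1,\dots,o_k)$ equals $h_1\cdots h_k$, and $K(G,v)=d_1\cdots d_{n-1}$.

The first bound in (4) follows from
$$\mathbb P(\|G\|>2\sqrt n+r)\le e^{-r^2/2}\qquad(r>0),\tag{5}$$
cf. [5, Theorem II.13]. The other two follow from Chebyshev's inequality. Indeed, $\|G\|_F^2$ has variance $2n^2$. Moreover, $\mathbb E\ln^2(\chi_m^2/m)\le C/m$, so the sum in (4) has mean at most $C\sqrt n$ and variance at most $C\ln(2n)$. □

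## 3 An invariant measure for the Broyden–like method

**Definition 1** On pairs of an $n\times n$ matrix $X$ and a unit vector $z$ we define
$$d\mu:=\frac{dX\,dz}{W(X,z)}.$$

This measure is infinite and has the same null sets as $dX\,dz$. All maps in this section are understood to be defined almost everywhere.

### 3.1 Steps with $\sigma_k\ne1$

**Theorem 1** *The map $(X_0,v)\mapsto(X_0,v_0)$ preserves $\mu$. For each fixed $\sigma_k\ne1$, so does the step $(X_k,v_k)\mapsto(X_{k+1},v_{k+1})$ in (2).*

*Proof* The first claim is Lemma 1 2) with $Q=-(I+\lambda X_0)^{-1}$.

The step (2) is a composition of two maps. The first is $(X,z)\mapsto(X(I-\sigma_kzz^T),z)$. It multiplies $dX$ by $|1-\sigma_k|^n$, and by Lemma 1 3) it multiplies $W$ by the same factor. The second is $(X,z)\mapsto(X,[Qz])$ with $Q=(1-\sigma_k)^{-1}(I+\lambda X)^{-1}X$. It preserves $\mu$ by Lemma 1 2). □

### 3.2 Broyden's method

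For $\sigma_k=1$ the step is not invertible. Nevertheless, the image of $\mu$ under a complete run can be computed exactly, and it does not depend on $\lambda$.

Suppose that $N=OTO^T$ has rank $n-1$, with $O$ orthogonal and $T$ strictly upper triangular. The spaces $\ker N^i$ determine the columns of $O$ up to sign. Hence the numbers $b_i:=|T_{i,i+1}|$ depend only on $N$.

**Theorem 2** *Let $(\sigma_k)\equiv1$. For almost every $(X_0,v_0)$, the recursion (2) yields $\xi_0,\dots,\xi_{2n-2}>0$ and $\xi_{2n-1}=0$. Let $N:=X_{2n}$ and $\xi:=(\xi_0,\dots,\xi_{2n-2})$.*

1. *For every measurable $f\ge0$,*
$$\int f(\xi,N)\,d\mu=2^n\omega_1\cdots\omega_n\iiint f(\xi,OTO^T)\prod_{k=0}^{2n-2}\frac{d\xi_k}{\xi_k}\,dT\,dO,\tag{6}$$
*where each $\xi_k$ on the right ranges over $(0,\infty)$.*
2. *Almost everywhere on $\{\lambda\|X_0\|\le\frac12\}$,*
$$W(X_0,v_0)\prod_{i=1}^{n-1}b_i^{\,n-i}\le3^{n^2}\prod_{k=0}^{2n-2}\xi_k^{\,n-\lceil k/2\rceil}.\tag{7}$$

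*Proof* We use induction on $n$. For $n=1$ we have $\xi_0=|X_0|=W$ and $X_1=0$. The signs of $X_0$ and $v_0$ give the factor $4=2\omega_1$, and all claims follow. Let $n\ge2$.

**Two integration formulas.** For a unit vector $\nu$ let $\mathcal L_\nu:=\{Y:\nu^TY=0\}$. With $z$ and $\nu$ ranging over the unit sphere, every measurable $\phi\geq0$ satisfies
$$\int\!\!\int_{\{Yz=0\}}\phi(Y)\,dY\,dz=\int\!\!\int_{\mathcal L_\nu}\phi(Y)\,dY\,d\nu.\tag{8}$$
To see this, note that both measures are invariant under $Y\mapsto O_1YO_2$ for orthogonal $O_1,O_2$. We may thus replace $\phi$ by its average over these maps. This average depends only on the singular values, so it is invariant under transposition, which exchanges the two sides.

Now fix $\nu$ and describe $Y\in\mathcal L_\nu$ by $X':=Y|_{\nu^\perp}$ and $\ell:=Y\nu\in\nu^\perp$. Then
$$\int\!\!\int_{\{Y\in\mathcal L_\nu:\,Yz=0\}}\frac{\phi(Y)}{|\nu^Tz|}\,dY\,dz=2\iint\phi(Y)\,\frac{dX'\,d\ell}{|\det X'|}.\tag{9}$$
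Indeed, write $z=\pm[\nu+a]$ with $a\in\nu^\perp$, and set $\tau:=|\nu^Tz|=(1+\|a\|^2)^{-1/2}$. On each hemisphere $dz=\tau^n\,da$. The constraint $Yz=0$ means $\ell=-X'a$. On this graph $dY=\tau^{-(n-1)}dX'$, since each of the $n-1$ rows contributes $1/\tau$. Substituting $d\ell=|\det X'|\,da$ gives (9).

**Proof of 1):** With $z_k:=[X_kv_k]$, the recursion reads
$$X_k=X_{k+1}+\xi_kz_kv_k^T,\qquad X_{k+1}v_k=0,\qquad v_{k+1}=[(I+\lambda X_{k+1})^{-1}z_k].$$

*The first step.* For fixed $v_0$, polar coordinates for $X_0v_0$ give $dX_0=\xi_0^{n-1}d\xi_0\,dz_0\,dX_1$, where $X_1$ ranges over $\{Y:Yv_0=0\}$. By Lemma 1 1),
$$W(X_0,v_0)=\xi_0^nK(X_1,z_0).\tag{10}$$
Lemma 1 2) allows us to replace $dz_0/K(X_1,z_0)$ by $dv_1/K(X_1,v_1)$. The rest of the run depends only on $(X_1,v_1)$, so we may apply (8). This replaces $d\mu$ by
$$\frac{d\xi_0}{\xi_0}\,d\nu\,\frac{dX_1\,dv_1}{K(X_1,v_1)},\qquad X_1\in\mathcal L_\nu.$$

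*The second step.* Fix $\nu$ and $v_1$. Now $z_1$ lies in the unit sphere of $\nu^\perp$. Therefore $dX_1=\xi_1^{n-2}d\xi_1\,dz_1\,dX_2$, where $X_2\in\mathcal L_\nu$ and $X_2v_1=0$. Put $X':=X_2|_{\nu^\perp}$, $\ell:=X_2\nu$ and $\tau:=|\nu^Tv_1|$. The vectors $X_1^jv_1$ with $j\ge1$ lie in $\nu^\perp$. Applying Lemma 1 1) in that space, we find
$$K(X_1,v_1)=\tau\,\xi_1^{n-1}K(X_1|_{\nu^\perp},z_1)=\tau\,\xi_1^{n-1}K(X',z_1).\tag{11}$$
Since $v_2=[(I+\lambda X')^{-1}z_1]$, we may replace $dz_1/K(X',z_1)$ by $dv_2/K(X',v_2)$. Using (9) to integrate out $v_1$, we arrive at
$$2\,\frac{d\xi_0}{\xi_0}\,\frac{d\xi_1}{\xi_1}\,d\nu\,d\ell\;\frac{dX'\,dv_2}{W(X',v_2)}.\tag{12}$$
The last factor is the measure $\mu$ of the space $\nu^\perp$. The matrices inverted above are singular only on zero sets of nonzero polynomials, and all Jacobian factors are positive and finite almost everywhere. Thus null sets for (12) correspond to null sets of initial data.

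*The remaining steps.* For $k\ge2$ we have $v_k\in\nu^\perp$ and $X_k\nu=\ell$, and $(X_k|_{\nu^\perp},v_k)$ obeys (2) in $\nu^\perp$. The induction hypothesis gives the claims on the signs of the $\xi_k$. It also represents the final matrix as
$$N=OTO^T,\qquad O=(O',\nu),\qquad T=\begin{pmatrix}T'&(O')^T\ell\\0&0\end{pmatrix}.$$
Here $O'$ is a uniformly distributed orthonormal basis of $\nu^\perp$, and the strictly upper triangular matrix $T'$ carries Lebesgue measure. Since $d\nu\,dO'=\omega_n\,dO$ and $dT'\,d\ell=dT$, formula (6) follows from (12).

**Proof of 2):** The singular values of $I+\lambda X_1$ and $I+\lambda X'$ lie in $[\frac12,\frac32]$. Lemma 1 2) therefore gives $K(X_1,z_0)\le3^nK(X_1,v_1)$ and $K(X',z_1)\le3^{n-1}K(X',v_2)$. With (10) and (11) we obtain
$$W(X_0,v_0)\,\frac{|\det X'|}{\tau}\le3^{2n-1}\xi_0^n\,\xi_1^{n-1}\,W(X',v_2).$$
Write $v_1=\pm[\nu+a]$ as above. On $\nu^\perp$ we then have $X_2X_2^T=X'(I+aa^T)(X')^T$. By (3),
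$$\frac{(\det X')^2}{\tau^2}=\det\big(X_2X_2^T|_{\nu^\perp}\big)\ge\det\big(NN^T|_{\nu^\perp}\big)=(b_1\cdots b_{n-1})^2.$$
These two estimates and the induction hypothesis for $W(X',v_2)$ prove (7). □

### 3.3 A volume estimate for the final matrix

Under Assumption 2, Theorems 1 and 2 show that almost every run stops after exactly $k_0+2n$ steps. From now on, $N:=X_{k_0+2n}$. Let $\gamma_t$ be the law of a strictly upper triangular matrix with independent $N(0,1/t)$ entries above the diagonal.

**Lemma 4** *Let Assumption 2 hold, and let $n\ge2$, $M\ge1$ and $\lambda M\le\frac12$. Suppose that $X_0$ has a density $\varphi$ and that $v$ is uniform on the sphere and independent of $X_0$. Let $\mathcal G$ be an event determined by $(X_0,v)$ on which*
$$\|X_0\|\le M\qquad\text{and}\qquad\varphi(X_0)\max\{1,W(X_0,v)\}\le P.$$
*Let $\mathcal A$ be a Borel set of matrices that is invariant under orthogonal similarity. Then for all $t\ge1$ and $r>0$,*
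$$\mathbb P\big(\mathcal G,\ N\in\mathcal A,\ \|N\|_F^2\le r\big)\le\frac P\Pi\,e^{tr/2}\Big(\frac{4\pi^2e}t\Big)^{D/2}\big(CMtn^3\Lambda^4\big)^n\,\gamma_t(\mathcal A)^{1/2}.$$

*Proof* The law of $(X_0,v)$ is $\omega_n^{-1}\varphi W\,d\mu$. We retain a small power of $W$ in order to make the factors $d\xi_k/\xi_k$ in (6) integrable.

Work on $\mathcal G$ and put $w:=W(X_0,v)/M^{D+n}$, $w_k:=W(X_k,v_k)/M^{D+n}$ and $q_k:=|1-\sigma_k|$. Since $K(X_0,v)\le M^D$, we have $w\le|\det X_0|/M^n\le1$. Since $\prod_{k<k_0}q_k\ge e^{-\Lambda}$, it follows that $|\det X_k|/M^n\ge e^{-\Lambda}w$ for $k\le k_0$. Applying Lemma 1 to the maps in the proof of Theorem 1 gives $w_0\ge3^{-n}w$ and
$$w_{k+1}\ge3^{-n}q_k^n\,\frac{|\det X_{k+1}|}{M^n}\,w_k\ge3^{-n}q_k^ne^{-\Lambda}w\,w_k\qquad(k<k_0).$$
As $k_0+1\le\Lambda$, we conclude that $w_{k_0}\ge e^{-4n\Lambda^2}w^\Lambda$. With $\theta:=1/(4n\Lambda^2)$ this yields $w^{1/n}\le w^{\theta\Lambda}\le e\,w_{k_0}^\theta$.

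Now apply (7) to $(X_{k_0},v_{k_0})$. The exponents on its right side are at least $1$ and sum to $n^2=2D+n$. All $\xi_k$ and $b_i$ are at most $M$. Hence
$$\varphi W\le PM^{(n+1)/2}w^{1/n}\le e\,3^{n/4}PM^{(n+1)/2}\prod_{j=0}^{2n-2}\Big(\frac{\xi_{k_0+j}}M\Big)^\theta\ \prod_{i=1}^{n-1}\Big(\frac M{b_i}\Big)^{1/4}.$$

We integrate this bound using Theorem 1 and (6). Each $\xi$-integral over $(0,M]$ equals $1/\theta$. A standard normal variable $Z$ satisfies $\mathbb E|Z|^{-1/2}\le2$, so the Cauchy–Schwarz inequality with respect to $\gamma_t$ gives
$$\int_{\mathcal A\cap\{\|T\|_F^2\le r\}}\prod_i\Big(\frac M{|T_{i,i+1}|}\Big)^{1/4}dT\le e^{tr/2}\Big(\frac{2\pi}t\Big)^{D/2}\gamma_t(\mathcal A)^{1/2}\big(2M^{1/2}t^{1/4}\big)^{(n-1)/2}.$$
Finally, Stirling's lower bound for $\Gamma$ implies $\omega_m\le\sqrt m\,(2\pi e/m)^{m/2}$. Thus $\omega_1\cdots\omega_{n-1}\le n^{n/2}(2\pi e)^{D/2}/\Pi$. Multiplying these factors proves the claim. □

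## 4 The limit of the Broyden–like matrices

### 4.1 At most one half is removed

**Theorem 3** *Let Assumptions 1–3 hold. With probability at least $1-Cn^{-1/2}$, all $k\ge0$ satisfy*
$$\frac{\|E_k\|_F^2}{\|E_0\|_F^2}\ge\frac12-C\Big(\frac1{\sqrt n}+\frac{\ln\Lambda}n\Big).$$

*Proof* By enlarging $C$ we may assume $n\ge10$. Replacing $(G,v)$ by $(OGO^T,Ov)$ with orthogonal $O$ replaces each $X_k$ by $OX_kO^T$. We may therefore take $v$ to be uniform and independent of $G$.

Let $\mathcal G$ be the event (4) and let $M:=3\sqrt n$, so that $\lambda M=3\delta\le\frac12$. On $\mathcal G$, Lemma 3 gives
$$W(G,v)\le M^n\,\Pi\,e^{Cn^{3/2}},\qquad\varphi(G)\le(2\pi e)^{-n^2/2}e^{n^{3/2}}.$$
Hence Lemma 4 applies with $P=(2\pi e)^{-D}\Pi\,e^{Cn^{3/2}}$ and yields
$$\mathbb P\big(\mathcal G,\ N\in\mathcal A,\ \|N\|_F^2\le r\big)\le\exp\Big(\frac{tr-D}2+Cn^{3/2}\Big)\,t^{\,n-D/2}\Lambda^{4n}\,\gamma_t(\mathcal A)^{1/2}.\tag{13}$$

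Let $\mathcal A$ be the set of all matrices, $r=D/t$ and $\ln t=C_1(n^{-1/2}+n^{-1}\ln\Lambda)$. Since $D/2-n\ge n^2/8$, the right side of (13) is at most $e^{-n}$ for a large absolute constant $C_1$. With the stated probability we therefore have (4) and
$$\|X_k\|_F^2\ge\|N\|_F^2\ge D/t\ge D(1-\ln t)\qquad\text{for all }k.$$
Together with $\|G\|_F^2\le n^2+n^{3/2}$ this proves the claim. □

*Remark 1* For a fixed constant parameter $\sigma\ne1$, the number $\Lambda$ grows linearly in $k_0$. The lower bound $\frac12-o(1)$ thus holds during $e^{o(n)}$ iterations. The same is true for the choices $\sigma_k=1-(k+2)^{-2}$ and $\sigma_k=1-(k+2)^{-4}$ from [12].

### 4.2 Broyden's method removes one half

We need the following result of Dykema and Haagerup [8], in the form given in [3, Theorem 1 and Corollary 1]. Let $U$ be a triangular $n\times n$ matrix whose entries in the triangle are independent and identically distributed with variance $1$. Then the empirical distribution of the eigenvalues of $UU^T/n$ converges weakly, almost surely, to the measure $\mu_{\rm DH}$ with moments $j^j/(j+1)!$. The support of $\mu_{\rm DH}$ is $[0,e]$.

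**Theorem 4** *Let Assumptions 1 and 3 hold, let $(\sigma_k)\equiv1$, and set $\eta:=\delta+n^{-1/2}$. With probability at least $1-Cn^{-1/2}$, statements 1)–3) hold.*

1. *The final error satisfies*
$$\frac12-\frac C{\sqrt n}\le\frac{\|E_{2n}\|_F^2}{\|E_0\|_F^2}\le\frac12+C\eta.$$
2. *The updates and the intermediate errors satisfy*
$$\frac1n\sum_{k=0}^{2n-1}\Big(\frac{\varepsilon_k}\delta-\sqrt{(1-k/n)_+}\Big)^2\le C\eta,\qquad\max_{k\le2n}\Big|\frac{\|E_k\|_F^2}{\|E_0\|_F^2}-\frac{1+(1-k/n)_+^2}2\Big|\le C\sqrt\eta.$$
3. *With $\psi_k:=\delta^k\prod_{j=1}^k(1-j/n)^{1/2}$, all $k<n$ satisfy*
$$e^{-C\eta n}\psi_k\le g_k\le\frac{\|u^k-\bar u\|}{\|u^0-\bar u\|}\le e^{C\eta^{1/3}n}\psi_k.$$

*If $n\to\infty$ and $\delta=\delta_n\to0$, then in addition:*

4. *The empirical distribution of the squared singular values of $E_{2n}/\delta$ converges weakly in probability to $\mu_{\rm DH}$. In particular, $\|E_{2n}\|/\|E_0\|\ge\sqrt e/2-o(1)$ with probability tending to one.*

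*Proof* We keep the setting of the previous proof and work on the event $\mathcal G$. There $\|E_0\|\le3\delta\le\frac12$.

**Proof of 1):** The lower bound is Theorem 3. For the upper bound, put $m_j:=(n-1-j)_+$, so that $\sum_jm_j=D$. Lemmas 2 and 3 imply
$$\sum_{j<k}\ln\frac{\xi_j}{\sqrt{m_j}}\ge\sum_{j=1}^k\ln\frac{h_j}{\sqrt{n-j}}-C\delta k\ge-C\eta n\qquad(1\le k<n).$$
Summing over $k$ and using $\ln y\le y-1$ gives
$$\sum_j\sqrt{m_j}\,\xi_j-D\ \ge\ \sum_{j\le n-2}m_j\ln\frac{\xi_j}{\sqrt{m_j}}\ \ge\ -C\eta n^2.$$
By (3) we have $\sum_j\xi_j^2=\|G\|_F^2-\|N\|_F^2$, and by (4) we have $\|G\|_F^2\le2D+2n^{3/2}$. Expanding the squares therefore yields
$$0\le\Delta:=\sum_j\big(\xi_j-\sqrt{m_j}\big)^2\le D-\|N\|_F^2+C\eta n^2.\tag{14}$$
In particular, $\|N\|_F^2\le D+C\eta n^2$ on $\mathcal G$, which proves the upper bound.

**Proof of 2):** On the event of Theorem 3 we also have $\|N\|_F^2\ge D-Cn^{3/2}$. Then (14) gives
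$$\Delta\le C\eta n^2.\tag{15}$$
Since $\varepsilon_k/\delta=\xi_k/\sqrt n$ and $|\sqrt{m_k}-\sqrt{(n-k)_+}|\le1$, the first estimate follows. By the Cauchy–Schwarz inequality,
$$\Big|\sum_{j<k}(\xi_j^2-m_j)\Big|\le Cn\sqrt\Delta\le C\sqrt\eta\,n^2.$$
The second estimate now follows from $\|X_k\|_F^2=\|G\|_F^2-\sum_{j<k}\xi_j^2$ and $\sum_{j<k}m_j=\frac{n^2}2\big(1-(1-k/n)_+^2\big)+O(n)$.

**Proof of 3):** Note that $\psi_k=\lambda^k\prod_{j<k}\sqrt{m_j}$. The first two inequalities follow from Lemmas 2 and 3. For the third we use $\ln(1+y)\le\frac32y^{2/3}$ for $y\ge0$, Hölder's inequality and (15):
$$\sum_{j<k}\ln\frac{\xi_j}{\sqrt{m_j}}\le\frac32\sum_{j\le n-2}\frac{|\xi_j-\sqrt{m_j}|^{2/3}}{m_j^{1/3}}\le\frac32\,\Delta^{1/3}\Big(\sum_{m=1}^{n-1}m^{-1/2}\Big)^{2/3}\le C\eta^{1/3}n.$$
Inserting this into the last inequality of Lemma 2 proves the claim.

**Proof of 4):** Let $f$ be bounded and $1$-Lipschitz. Let $\Phi(Y)$ be the average of $f$ over the $n$ singular values of $Y/\sqrt n$. By the Hoffman–Wielandt inequality for singular values, $\Phi$ is $\frac1n$-Lipschitz in the Frobenius norm.

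A strictly upper triangular matrix is a triangular matrix of size $n-1$ bordered by zeros. The quoted result thus implies
$$\bar\Phi:=\int\Phi\,d\gamma_1\to\int f(\sqrt y)\,d\mu_{\rm DH}(y).$$
For $\zeta>0$ let $\mathcal A:=\{|\Phi-\bar\Phi|>\zeta\}$. Gaussian concentration [1, Theorem 5.6] gives $\gamma_1(\mathcal A)\le2e^{-\zeta^2n^2/2}$. We apply (13) with $t=\Lambda=1$ and $r=D+C\eta n^2$. By (14), the condition $\|N\|_F^2\le r$ holds on $\mathcal G$. Hence
$$\mathbb P(\mathcal G,\ N\in\mathcal A)\le2\exp\big(C\eta n^2-\zeta^2n^2/4\big)\to0.$$
As $E_{2n}/\delta=N/\sqrt n$, this proves the weak convergence. Since $e$ belongs to the support of $\mu_{\rm DH}$, we obtain $\|E_{2n}\|\ge(\sqrt e-o(1))\delta$ with probability tending to one. By (5), $\|E_0\|\le(2+o(1))\delta$ in the same sense. □

*Remark 2* The lower bound $\frac12$ does not hold for every initial error. Let $E_0$ be $\delta$ times the cyclic shift, $\lambda=\delta$, and let $v$ be the first unit vector. Then $d_k=1$ for $k<n$. Lemma 2 and the inequality of arithmetic and geometric means give $\sum_{j\le n-2}\xi_j^2\ge(n-1)(1-4\delta)$. For Broyden's method it follows that $\|E_{n-1}\|_F^2\le(4\delta+1/n)\|E_0\|_F^2$.

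### 4.3 Uniform perturbations

The experiments in [12] perturb the Jacobian additively by a matrix with random entries in $[-1,1]$. Lemma 4 also applies to initial matrices of this form.

**Theorem 5** *Let Assumptions 1 and 2 hold, let $\kappa:=\|A\|\|A^{-1}\|$, and suppose that $\ln(\kappa\Lambda)\le n$. Let $B_0=A+\hat\alpha\|A\|R$, where $0<\hat\alpha\le1/(4\kappa\sqrt n)$ and $R$ has independent entries that are uniform on $[-1,1]$. Let $[u^0-\bar u]$ be uniform on the sphere and independent of $R$. Then, with probability tending to one as $n\to\infty$,*
$$\|B_k-A\|_F\ge c\,\kappa^{-2}\,\|B_0-A\|_F\qquad\text{for all }k\ge0.$$

*Proof* Take $\lambda=\hat\alpha$, so that $X_0=\|A\|A^{-1}R$. Its density is at most $2^{-n^2}|\det(A/\|A\|)|^n\le1$. The event $\mathcal G:=\{\|R\|\le2\sqrt n\}$ has probability tending to one, because $\|R\|/\sqrt n\to2/\sqrt3$ almost surely [10]. Lemma 4 applies with $M=2\kappa\sqrt n$ and $P=M^{D+n}$.

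Jensen's inequality for $y\ln y$ gives $\Pi\ge(n/2)^{D/2}$. Choosing $t=C_1\kappa^2$ and $r=D/t$, we obtain
$$\mathbb P\big(\mathcal G,\ \|N\|_F^2\le D/t\big)\le\big(32\pi^2e^2/C_1\big)^{D/2}\big(CC_1n^4\kappa^4\Lambda^4\big)^n.$$
This tends to zero for a large absolute constant $C_1$. The claim follows from $\|B_k-A\|_F\ge\hat\alpha\|N\|_F/\|A^{-1}\|$ and $\|B_0-A\|_F\le\hat\alpha\|A\|n$. □

## 5 Application to nonlinear problems

**Corollary 1** *Let $F$ be differentiable at a root $\bar u$, let $A:=F'(\bar u)$ be invertible, and set $E_k:=A^{-1}B_k-I$. Let Assumptions 2 and 3 hold with $u^0=\bar u+\rho v$ for a fixed unit vector $v$. There is $\rho_0>0$, depending on $F$, $n$, $\delta$, $v$ and $(\sigma_k)$, such that for each $\rho\in(0,\rho_0)$ the following holds with probability at least $1-Cn^{-1/2}$.*

1. *The estimate of Theorem 3 is valid for $k\le k_0+2n$.*
2. *If $(\sigma_k)\equiv1$, then parts 1) and 2) of Theorem 4 are valid, and so is part 3) with the term $g_k$ omitted.*

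*Proof* In the variable $x=(u-\bar u)/\rho$, the run becomes a run on $F_\rho(x):=F(\bar u+\rho x)/\rho$ that starts at $v$ and has the same matrices. As $\rho\to0$, we have $F_\rho(x)\to Ax$ uniformly on bounded sets.

For almost every $G$ with $\|G\|\le3\sqrt n$, the linear run has invertible matrices and nonzero steps for $k<k_0+2n$. By induction on $k$, the rescaled iterates and the matrices converge to those of the linear run for all $k\le k_0+2n$. Only finitely many inequalities are claimed, and for the linear run they become strict when $C$ is doubled. Fatou's lemma gives the asserted probability for all small $\rho$, after enlarging $C$. □

## 6 Summary

We have found an invariant measure of the Broyden–like method on linear systems and computed its image under a complete run of Broyden's method. For small Gaussian relative errors in high dimension, Broyden's method removes one half of the squared Frobenius error. It does so within $n$ iterations, during which it matches the best Krylov approximation on the exponential scale. No other constant parameter removes more in subexponentially many iterations.

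We have not determined the exact fraction for fixed $\delta$ or for non-Gaussian entries. Adaptively chosen parameters are not covered, and neither is Broyden's method on nonlinear problems after iteration $2n$.
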